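# Kernel Normalized Cut on Ordered Data: an Exact Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal two-way normalized cut for data on a line or along a monotone curve. For every distribution and every kernel that is totally positive of order two, including the Gaussian kernel at any bandwidth, it suffices to minimize over thresholds. This holds for samples and at the population level. For the Gaussian kernel on the line, it follows that the spectral sweep of Shi & Malik (2000) returns the exact optimum, with no eigengap or separation assumption. Our second result concerns weighted $k$-means with any number of clusters. For ordered points in a Hilbert space, optimal clusters are intervals for all subsets and weights if and only if no three points form an acute angle at the middle one. This determines exactly how far the contiguity theorem of Fisher (1958) extends. Both results come from one decomposition of an arbitrary cut, which we obtain from the hook walk on Young diagrams. We also show that the normalized cut theorem fails for three clusters.

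## 1. Introduction

Many clustering methods are defined through an objective function, and their meaning depends on what its minimizers look like. A standard objective is the normalized cut (Ncut; Shi & Malik, 2000). Terada & Yamamoto (2019) proved that, for a fixed kernel, the empirical Ncut converges to a population-level Ncut. For two clusters, the optimal population value is the indivisibility of Schiebinger et al. (2015), which is also the isoperimetric constant of Lawler & Sokal (1988). This limit is defined by an infimum over all measurable sets, so two questions remain:

- Which partition is optimal?
- Does the spectral relaxation used in practice find it?

On general graphs the answer to the second question is no. Minimizing Ncut is NP-hard, and threshold cuts of eigenvectors can be polynomially far from optimal (Guattery & Miller, 1998), even when all eigenvectors are tried (Gunluk & Oliveira, 2026). The positive results give approximations that depend on higher eigenvalues (Kwok et al., 2013; Peng et al., 2017), or exact recovery of well-separated clusters (Boedihardjo et al., 2021).

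To our knowledge, the first question has not been answered even for the Gaussian kernel and a general distribution on the line. For $k$-means on the line, Fisher (1958) showed that optimal clusters are intervals, and exact dynamic programs rest on this fact (Nielsen & Nock, 2014; Grønlund et al., 2017). For cuts, half-lines determine the local Cheeger constant of a measure on the line (Bobkov & Houdré, 1997), and half-spaces maximize noise stability under the Gaussian measure (Borell, 1985). The closest discrete result is that of Bonsma et al. (2012), who solved the unweighted sparsest cut on unit interval graphs. The second eigenvector is known to be monotone for suitably ordered similarities (Keilson & Kester, 1977; Atkins et al., 1998), but this describes the relaxation and not the optimal cut. Several methods restrict the search to intervals by design (Hofmeyr, 2017; Patania et al., 2023). Dupin et al. (2018) proposed this restriction as a heuristic for $k$-means on planar Pareto fronts.

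Our first contribution answers both questions for two clusters and totally positive kernels. The distribution is arbitrary. The same method shows that thresholds minimize the ratio cut for all weights precisely when the similarity is a Robinson matrix. Our second contribution is a necessary and sufficient condition, valid in any dimension and for any number of clusters, for weighted $k$-means to have interval optima. In particular, the heuristic of Dupin et al. (2018) is exact.

A rearrangement that preserves volume cannot prove these results, because the best set of a prescribed volume need not be a half-line. We instead write an arbitrary cut as a mixture of product measures, each straddling one boundary point of the cut. The product formula behind this is due to Greene et al. (1979), and its weighted form to Ciocan-Fontanine et al. (2011). What is new here is its application to cuts, together with the inequalities that compare each product measure with a threshold.

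Section 2 fixes the notation. Section 3 solves the two-way problem, and Section 4 treats weighted kernel $k$-means. Section 5 gives counterexamples for more clusters, and Section 6 concludes. The longer proofs are in the supplementary material after the references.

## 2. Preliminaries

Let $\mathbb P$ be a probability measure on a Borel set $\mathcal X\subseteq\mathbb R$. Data on a curve are identified with their parameter values. Let $k\ge0$ be a symmetric measurable kernel on $\mathcal X$. We assume that the degree $d(x)=\int k(x,y)\,\mathbb P(dy)$ is positive and integrable. Write $d(A)=\int_A d\,d\mathbb P$. For a partition $\mathscr P_M=\{W_1,\dots,W_M\}$ into sets of positive measure,

$$
\mathrm{Ncut}(\mathscr P_M\mid\mathbb P)=\sum_{m=1}^M\frac1{d(W_m)}\int_{W_m}\int_{\mathcal X\setminus W_m}k(x,y)\,\mathbb P(dx)\mathbb P(dy).
$$

The indivisibility $\Gamma(\mathbb P)$ is the infimum of this quantity for $M=2$. The empirical Ncut is the case $\mathbb P=\mathbb P_n$. Thus self-similarities count toward the degrees, as in Terada & Yamamoto (2019).

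A nonnegative kernel or matrix is *totally positive of order two* (TP2) if

$$
k(x,y)\,k(x',y')\ge k(x,y')\,k(x',y)\qquad(x<x',\ y<y'). \tag{1}
$$

It is *strictly TP2* if it is positive and (1) is strict. The following examples are standard (Karlin, 1968).

- The kernel $f(x-y)$ is TP2 when $f$ is even and log-concave. This covers the Gaussian, Laplace, Epanechnikov and $\epsilon$-neighborhood kernels. The Gaussian kernel is strictly TP2.
- Let $c$ be a curve in $\mathbb R^p$ with monotone coordinates. Then $\exp(-\|c(x)-c(y)\|^2/2\sigma^2)$ is TP2, since the logarithm of the ratio of the two sides of (1) is $\langle c(x')-c(x),c(y')-c(y)\rangle/\sigma^2$. It is strictly TP2 if some coordinate is strictly monotone.
- If $k$ is TP2 and $g>0$, then $g(x)k(x,y)g(y)$ is TP2. This covers density normalizations.

Most of our work concerns a measure with masses $m_1,\dots,m_n>0$ at points $x_1<\dots<x_n$. Put $V=\{1,\dots,n\}$ and

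$$
w_{ij}=m_im_jk(x_i,x_j),\qquad v_i=\sum_jw_{ij},\qquad h_{ij}=\frac{w_{ij}}{v_iv_j}.
$$

The matrix $w$ is (strictly) TP2 whenever $k$ is. Expressions such as $v(S)$ and $w(i,S)$ denote sums over $S$, and intervals such as $(i,t]$ denote sets of indices. For nonempty $S\subseteq V$, let $U_S$ be the probability vector on $S$ proportional to $v$. For any matrix $h$, write $h(\xi,\eta)=\sum_{i,j}\xi(i)\eta(j)h_{ij}$. A bipartition $\{A,B\}$ of $V$ then has

$$
\mathrm{Ncut}(A,B)=v(V)\,h(U_A,U_B). \tag{2}
$$

A *threshold* is a bipartition into $L_t=[1,t]$ and $R_t=(t,n]$.

For points $z_i$ in a Hilbert space with weights $v_i$, put $z(\xi)=\sum_i\xi(i)z_i$. The weighted $k$-means objective is

$$
\mathrm{WKKM}(\mathscr P_M)=\sum_{m=1}^M\sum_{i\in W_m}v_i\|z_i-z(U_{W_m})\|^2 .
$$

If $k$ is positive semidefinite, we can choose the $z_i$ so that $\langle z_i,z_j\rangle=h_{ij}$. Then WKKM and Ncut differ by a constant that does not depend on the $M$-partition (Dhillon et al., 2007). The same equivalence holds at the population level, with weight $d$ and kernel $h(x,y)=k(x,y)/(d(x)d(y))$ (Terada & Yamamoto, 2019, Theorem 7).

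## 3. Exact solution of the two-way normalized cut

### 3.1. A decomposition of an arbitrary cut

Fix positive weights $v$. We call probability vectors $\xi$ on $L_t$ and $\eta$ on $R_t$ *inward* if

$$
\xi(i)\le\frac{v_i}{v([i,t])}\,\xi([i,t])\quad(i\le t),\qquad
\eta(j)\le\frac{v_j}{v((t,j])}\,\eta((t,j])\quad(j>t). \tag{3}
$$

Equality holds for $U_{L_t}$ and $U_{R_t}$. An inward vector is obtained from one of these by moving mass toward the threshold.

**Lemma 1.** *Let $\{A,B\}$ be a bipartition of $V$, and let $T$ be the set of $t$ such that $t$ and $t+1$ lie in different parts. For $t\in T$ there are numbers $\pi_t>0$ summing to one, and inward vectors $\xi_t$ on $L_t$ and $\eta_t$ on $R_t$, such that every symmetric matrix $h$ satisfies*

$$
h(U_A,U_B)=\sum_{t\in T}\pi_t\,h(\xi_t,\eta_t).
$$

*If $\{A,B\}$ is not a threshold, then $(\xi_t,\eta_t)\ne(U_{L_t},U_{R_t})$ for all $t\in T$.*

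*Proof.* Deferred to Section A.1. □

It remains to compare each term with a threshold. The degree normalization makes this delicate, since $h_{ij}$ can decrease as $i$ and $j$ approach each other. The comparison nevertheless holds on average.

**Lemma 2.** *Let $w$ be symmetric and TP2 with positive row sums $v_i$, and let $h_{ij}=w_{ij}/(v_iv_j)$. For all inward $\xi$ on $L_t$ and $\eta$ on $R_t$,*

$$
h(\xi,\eta)\ge h(U_{L_t},U_{R_t}).
$$

*If $w$ is strictly TP2, equality holds only for $(\xi,\eta)=(U_{L_t},U_{R_t})$.*

*Proof.* Deferred to Section A.3. □

### 3.2. Optimality of thresholds

**Theorem 3.** *Let $w$ be symmetric and TP2 with positive row sums. Then some threshold minimizes Ncut over all bipartitions. If $w$ is strictly TP2, every minimizer is a threshold.*

*Proof.* By (2) and Lemmas 1 and 2, every bipartition satisfies

$$
\mathrm{Ncut}(A,B)\ge\sum_{t\in T}\pi_t\,\mathrm{Ncut}(L_t,R_t)\ge\min_t\mathrm{Ncut}(L_t,R_t).
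$$

If $w$ is strictly TP2 and $\{A,B\}$ is not a threshold, the first inequality is strict. □

Given the order, the optimum can thus be found with $O(n^2)$ arithmetic operations. The order need not be known, however. The *spectral sweep* sorts the vertices by an eigenvector for the second largest eigenvalue of $(w_{ij}/v_i)$. It then returns the prefix with the smallest Ncut.

**Corollary 4.** *Suppose that a symmetric matrix $w$ is strictly TP2 in some ordering of its vertices. Then the spectral sweep returns a global minimizer of the two-way Ncut.*

*Proof.* Deferred to Section B.1. □

Principal submatrices remain strictly TP2, so every step of recursive bipartitioning is exact as well. Terada & Yamamoto (2019) observed numerically that spectral clustering and Ncut can give different partitions. Under the hypothesis of Corollary 4, the eigenvector loses no information about the optimum. Only the choice of threshold can cause a difference.

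We now pass to the population level.

**Theorem 5.** *If $k$ is TP2, then*

$$
\Gamma(\mathbb P)=\inf_t\ \frac{d(\mathcal X)\displaystyle\int_{x\le t}\int_{y>t}k(x,y)\,\mathbb P(dy)\mathbb P(dx)}{d((-\infty,t])\;d((t,\infty))}, \tag{4}
$$

*where $t$ ranges over the values with $0<\mathbb P((-\infty,t])<1$. If $k$ is a Gaussian kernel on $\mathbb R$ and $\mathbb P$ has compact support, every optimal bipartition consists of two half-lines, up to $\mathbb P$-null sets.*

*Proof.* Deferred to Section B.2. □

For Gaussian kernels on the line, this identifies the shape of the two-cluster limit in Terada & Yamamoto (2019). It also reduces the indivisibility in the conditions of Schiebinger et al. (2015) to a minimization over one variable. Taking $d\equiv1$ in (4) gives the Lawler–Sokal constant of every reversible Markov chain on the line that has a symmetric TP2 transition density with respect to its stationary law.

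### 3.3. The ratio cut

In this subsection, $h$ is an arbitrary symmetric similarity matrix and $v_i>0$ are arbitrary masses. The ratio cut is

$$
\Big(\frac1{v(A)}+\frac1{v(B)}\Big)\sum_{i\in A,\,j\in B}v_iv_jh_{ij}=v(V)\,h(U_A,U_B).
$$

The matrix $h$ is *Robinson* if $h_{il}\le\min(h_{ij},h_{jl})$ whenever $i<j<l$. Any nonincreasing function of distance on the line gives an example.

**Proposition 6.** *A symmetric matrix is Robinson if and only if, for every subset of at least two indices and all positive masses, some threshold minimizes the ratio cut.*

*Proof.* Deferred to Section B.3. □

Unit interval graphs, treated by Bonsma et al. (2012), are the case of 0–1 entries and equal masses.

## 4. Interval optimality for weighted kernel $k$-means

We call distinct points $z_1,\dots,z_n$ of a Hilbert space a *non-acute chain* if

$$
\|z_i-z_l\|^2\ge\|z_i-z_j\|^2+\|z_j-z_l\|^2\qquad(i<j<l). \tag{5}
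$$

Equivalently, $\langle z_j-z_i,z_l-z_j\rangle\ge0$.

**Theorem 7.** *For distinct points $z_1,\dots,z_n$, the following are equivalent.*

**(i)** *The points form a non-acute chain.*

**(ii)** *For every subset, all positive weights and every $M$, each minimizer of WKKM over partitions into $M$ nonempty clusters consists of intervals of that subset.*

**(iii)** *For every three of the points and all positive weights, some optimal bipartition is a threshold.*

*Proof.* Deferred to Section C. □

The cost of an interval $I$ is $\sum_{i,j\in I}v_iv_j\|z_i-z_j\|^2/(2v(I))$. Given the distances, prefix sums yield all these costs in $O(n^2)$ operations. The usual dynamic program therefore solves $k$-means exactly on any non-acute chain in $O(Mn^2)$ operations. Examples include:

- Sequences in $\mathbb R^p$ with monotone coordinates, in particular planar Pareto fronts.
- Quantile functions of stochastically ordered distributions with finite variance. This gives exact Wasserstein $k$-means for such families.
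- Kernel $k$-means on the line with squared feature distance $|x-y|^\alpha$, $1\le\alpha\le2$, as in energy-distance clustering. For $\alpha<1$, condition (5) fails, and so does interval optimality.

Theorem 7 also solves the multiway Ncut for wide kernels.

**Corollary 8.** *Let $k(x,y)=\exp(-(x-y)^2/2\sigma^2)$, and let $\mathbb P$ be finitely supported in an interval of length at most $\sigma$. For every $M$, each optimal $M$-way normalized cut consists of intervals.*

*Proof.* Let $\mu(x)=\int yk(x,y)\,\mathbb P(dy)/d(x)$, which lies in the given interval. Since $\partial_x\log h(x,y)=(y-\mu(x))/\sigma^2$, on that interval we have

$$
\partial_x\partial_yh=\sigma^{-4}h\,\{\sigma^2+(y-\mu(x))(x-\mu(y))\}\ge0 .
$$

Integrating over $[x_i,x_j]\times[x_j,x_l]$ gives $\langle z_j-z_i,z_l-z_j\rangle\ge0$. The $z_i$ are distinct because Gaussian Gram matrices are nonsingular. Now apply Theorem 7. □

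## 5. Counterexamples

Theorem 3 depends on the normalization. Take the constant kernel and masses $1,2,1$. If the cut is divided by $\min(v(A),v(B))$, the unique optimum separates the middle point from the two ends.

The theorem also depends on the number of clusters, and Corollary 8 needs some restriction on the bandwidth.

**Proposition 9.** *In each of the following cases there is a distribution on five points whose unique optimal $M$-way normalized cut is not a partition into intervals:*

**(i)** *$M=3$, for a certain positive semidefinite TP2 kernel;*

**(ii)** *$M=4$, for a Gaussian kernel on the line.*

*Proof.* Deferred to Section D. □

## 6. Conclusions

For TP2 kernels, the two-way normalized cut reduces to the choice of one threshold, for samples and populations alike. In the strictly TP2 case the spectral sweep finds that threshold from the similarity matrix alone. The same decomposition characterizes the similarities for which thresholds minimize the ratio cut, and the point sequences for which $k$-means has interval optima.

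These results require an order on the data, and they say nothing about general multivariate distributions. Within the TP2 class, the restriction of Theorem 3 to two clusters cannot be removed. For the Gaussian kernel on the line, interval optimality holds for $M=2$ and can fail for $M=4$. We have not settled the Gaussian case $M=3$.

---

# Supplementary material

## A. Proofs of the lemmas

### A.1. Proof of Lemma 1

Write $i\sim j$ if $i$ and $j$ lie in the same part. Consider the following walk on pairs $i<j$ with $i\not\sim j$. If $j>i+1$, choose $l\in(i,j)$ with probability proportional to $v_l$, and let $l$ replace the endpoint that lies in its own part. The walk stops at a pair $(t,t+1)$ with $t\in T$. Let $q_t(i,j)$ be the probability of stopping there when started from $(i,j)$. This is the weighted hook walk, with the sequence of labels read as the boundary of a Young diagram.

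Fix $t\in T$. Define a nonnegative vector $\alpha_t$ supported on $\{i\le t:i\sim t\}$, and a nonnegative vector $\beta_t$ supported on $\{j>t:j\sim t+1\}$, as follows. Set $\alpha_t(t)=v_t$ and $\beta_t(t+1)=v_{t+1}$. Determine the other entries on these supports recursively, moving away from $t$, by

$$
\alpha_t(i)\,v((i,t])=v_i\,\alpha_t((i,t]),\qquad
\beta_t(j)\,v((t,j))=v_j\,\beta_t((t,j)). \tag{6}
$$

These relations also hold for $i=t$ and $j=t+1$, where both sides vanish. We claim that

$$
v_iv_j\,q_t(i,j)=\alpha_t(i)\beta_t(j)\qquad(i<j,\ i\not\sim j). \tag{7}
$$

The walk stays in $[i,j]$, and its left endpoint never changes part. Hence both sides of (7) vanish unless $i\le t<j$ and $i\sim t$. In that case $j\sim t+1$, and we use induction on $j-i$. For $j=i+1$, both sides equal $v_tv_{t+1}$. For $j>i+1$, condition on the first step and apply the induction hypothesis and (6):

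$$
\begin{aligned}
v((i,j))\,v_iv_jq_t(i,j)
&=v_i\sum_{l\in(i,j),\,l\sim i}v_lv_jq_t(l,j)+v_j\sum_{l\in(i,j),\,l\sim j}v_iv_lq_t(i,l)\\
&=v_i\,\alpha_t((i,t])\,\beta_t(j)+\alpha_t(i)\,v_j\,\beta_t((t,j))\\
&=\alpha_t(i)\beta_t(j)\,\{v((i,t])+v((t,j))\}.
\end{aligned}
$$

The sum in braces is $v((i,j))>0$, which proves (7).

Since $\sum_tq_t(i,j)=1$, we obtain, for all $i<j$,

$$
v_iv_j\,\m1\{i\not\sim j\}=\sum_{t\in T}\alpha_t(i)\beta_t(j). \tag{8}
$$

Let $\xi_t=\alpha_t/\alpha_t(V)$, $\eta_t=\beta_t/\beta_t(V)$ and $\pi_t=\alpha_t(V)\beta_t(V)/(v(A)v(B))$. Summing (8) over $i<j$ gives $\sum_t\pi_t=1$. Multiplying by $h_{ij}$ before summing gives the stated decomposition.

Adding $v_i\alpha_t(i)$ to both sides of the first relation in (6) shows that $\xi_t$ satisfies (3) with equality on its support. Off the support, the left side of (3) is zero. Thus $\xi_t$ is inward, and the same argument applies to $\eta_t$.

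Finally, each of $\xi_t$ and $\eta_t$ is supported in a single part. If $\{A,B\}$ is not a threshold, then $L_t$ or $R_t$ meets both parts. Hence $(\xi_t,\eta_t)\ne(U_{L_t},U_{R_t})$. □

### A.2. Two properties of inward vectors

Let $\xi$ be inward on $L=L_t$, and write $\delta_i$ for the point mass at $i$. Then

$$
\xi-U_L=\sum_{i<t}c_i\,(U_{(i,t]}-\delta_i),\qquad
c_i=\frac{v_i\,\xi([i,t])}{v([i,t])}-\xi(i)\ge0. \tag{9}
$$

To see this, put $\xi^{(i)}=\sum_{l<i}\xi(l)\delta_l+\xi([i,t])U_{[i,t]}$. We have $\xi^{(1)}=U_L$ and $\xi^{(t)}=\xi$, while $\xi^{(i+1)}-\xi^{(i)}=c_i(U_{(i,t]}-\delta_i)$.

By (9), every nondecreasing function has at least as large a mean under $\xi$ as under $U_L$. The mirror statements hold for an inward $\eta$ on $R=R_t$. Quantile coupling therefore gives two independent pairs $(X,X')$ and $(Y,Y')$ with

$$
X\le X'\le t<Y'\le Y, \tag{10}
$$

where $X,X',Y',Y$ have laws $U_L,\xi,\eta,U_R$, respectively.

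### A.3. Proof of Lemma 2

Write $L=L_t$ and $R=R_t$, and put

$$
a_i=\frac{w(i,L)}{v_i},\qquad b_i=\frac{w(i,R)}{v_i}=1-a_i .
$$

Every row of $w$ has a positive entry, and $w_{ii}w_{jj}\ge w_{ij}^2$, so the diagonal of $w$ is positive. Hence $a>0$ on $L$ and $b>0$ on $R$.

Summing (1) over one column in $L$ and one in $R$ gives $a_ib_{i'}\ge b_ia_{i'}$ for $i<i'$. Thus $a$ is nonincreasing, and it is strictly decreasing if $w$ is strictly TP2. Put $\gamma=(a_t+a_{t+1})/2$.

Now fix $x\le x'\le t<y'\le y$. Apply (1) to rows $x,x'$ and columns $l,y'$, and sum over $l\in L$. Then apply it to rows $y',y$ and columns $x',l$, and sum over $l\in R$. This gives

$$
h_{xy'}\le\frac{a_x}{a_{x'}}\,h_{x'y'},\qquad
h_{x'y}\le\frac{b_y}{b_{y'}}\,h_{x'y'}. \tag{11}
$$

Let $r=b_x/b_{x'}$ and $s=a_y/a_{y'}$, with $0/0=0$. By monotonicity, $r,s\in[0,1]$, and in all cases $b_x=rb_{x'}$ and $a_y=sa_{y'}$. Therefore

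$$
a_x=ra_{x'}+1-r,\qquad b_y=sb_{y'}+1-s.
$$

Substituting these into (11) yields

$$
(1-\gamma)\,r\,h_{x'y}+\gamma\,s\,h_{xy'}
\le\Big\{rs+r(1-s)\frac{1-\gamma}{b_{y'}}+(1-r)s\frac{\gamma}{a_{x'}}\Big\}h_{x'y'}
\le h_{x'y'}. \tag{12}
$$

The last step uses $\gamma\le a_{x'}$ and $1-\gamma\le b_{y'}$.

Evaluate (12) at the random points in (10). The factor $r$ depends only on $(X,X')$, and $Y$ is independent of this pair. Since $\mathbb E[h_{x'Y}]=b_{x'}/v(R)$,

$$
\mathbb E[r\,h_{X'Y}]=\frac{\mathbb E[r\,b_{X'}]}{v(R)}=\frac{\mathbb E[b_X]}{v(R)}
=\frac{w(L,R)}{v(L)v(R)}=h(U_L,U_R).
$$

In the same way, $\mathbb E[s\,h_{XY'}]=\mathbb E[a_Y]/v(L)=h(U_L,U_R)$. The expectation of the right side of (12) is $h(\xi,\eta)$. This proves the inequality.

Suppose that $w$ is strictly TP2. Then $h>0$, $\gamma<a_{x'}$ and $1-\gamma<b_{y'}$. The expression in braces in (12) is then less than one unless $r=s=1$, that is, unless $x=x'$ and $y=y'$. Equality in expectation therefore forces $\xi=U_L$ and $\eta=U_R$. □

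## B. Remaining proofs for Section 3

### B.1. Proof of Corollary 4

The monotonicity argument is classical (Keilson & Kester, 1977). Number the vertices so that $w$ is strictly TP2, and let $P_{ij}=w_{ij}/v_i$. This positive stochastic matrix has real eigenvalues, and its largest eigenvalue $1$ is simple.

The indicators of $R_1,\dots,R_{n-1}$ form a basis of $\mathbb R^n$ modulo constants. In this basis $P$ acts by the matrix

$$
Q_{st}=P(s+1,R_t)-P(s,R_t).
$$

All its entries are positive, by the strict monotonicity of $a$ shown in Section A.3. Its eigenvalues are those of $P$ other than $1$. By the Perron–Frobenius theorem, the largest of them is simple and has a positive eigenvector.

The second eigenvector of $P$ is therefore strictly monotone. The sweep examines exactly the thresholds, and Theorem 3 applies. □

### B.2. Proof of Theorem 5

Partition $\mathbb R$ into finitely many intervals, allowing singletons, and discard those of measure zero. Call the rest $I_1<\dots<I_n$, and put

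$$
w_{ij}=\int_{I_i}\int_{I_j}k(x,y)\,\mathbb P(dy)\mathbb P(dx). \tag{13}
$$

Integrating (1) shows that $w$ is TP2, and strictly TP2 if $k$ is. Its row sums are $d(I_i)>0$. A bipartition into unions of these intervals has the same Ncut under $w$ as under $\mathbb P$.

By Theorem 3, the right side of (4) is thus a lower bound for $\mathrm{Ncut}(A,A^c)$ whenever $A$ belongs to the algebra generated by the half-lines $(-\infty,t]$. This algebra is dense in the Borel sets with respect to the finite measure $d(\cdot)$. Replacing $A$ by $A'$ changes both $d(A)$ and the cut integral by at most $d(A\triangle A')$. The lower bound therefore extends to every Borel set with $0<\mathbb P(A)<1$. The reverse inequality in (4) is immediate.

For the second assertion, let $\{A,B\}$ be optimal. By the equivalence recalled in Section 2, it is optimal for weighted 2-means with the feature map $\psi$ of $h$. Let $\mu_A,\mu_B$ be its centroids. Since $\psi$ is injective, some bipartition costs strictly less than a single cluster, so $\mu_A\ne\mu_B$. Put

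$$
\theta(x)=\|\psi(x)-\mu_A\|^2-\|\psi(x)-\mu_B\|^2 .
$$

We have $\theta\le0$ almost everywhere on $A$ and $\theta\ge0$ almost everywhere on $B$. Otherwise, reassignment to the nearer centroid would lower the cost.

The function $\theta$ is real analytic on $\mathbb R$, because

$$
\langle\psi(x),\mu_A\rangle=\frac{\int_Ak(x,y)\,\mathbb P(dy)}{d(x)\,d(A)},
$$

and similarly for $B$. It is nonconstant, because its degree-weighted means over $A$ and $B$ differ by $2\|\mu_A-\mu_B\|^2$. Hence it has finitely many zeros in the convex hull of the support.

These zeros and the open intervals that they determine form a finite partition of $\mathbb R$. Each piece lies in $A$ or in $B$, up to a null set. Applying the strict part of Theorem 3 to (13) completes the proof. □

### B.3. Proof of Proposition 6

If $h$ is Robinson, then $h_{X'Y'}\ge h_{XY}$ for the coupling (10). Thus $h(\xi,\eta)\ge h(U_{L_t},U_{R_t})$ for all inward $\xi,\eta$. Lemma 1 now shows that some threshold is optimal.

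Conversely, suppose that $h$ is not Robinson. After reversing the order if necessary, there are $i<j<l$ with $h_{il}>h_{ij}$. Give these three indices masses $N,1,1$. As $N\to\infty$, the values of $h(U_A,U_B)$ for $A=\{i\},\{j\},\{l\}$ tend to $(h_{ij}+h_{il})/2$, $h_{ij}$ and $h_{il}$, respectively. For large $N$, the unique optimum isolates $j$. □

## C. Proof of Theorem 7

**(i) implies (ii).** Subsets of a non-acute chain are non-acute chains, so we may work with the whole set. First let $M=2$, and translate the points so that $z(U_V)=0$. Then $v(A)z(U_A)=-v(B)z(U_B)$ for every bipartition, which gives

$$
\mathrm{WKKM}(A,B)=\sum_iv_i\|z_i\|^2+v(V)\,\langle z(U_A),z(U_B)\rangle. \tag{14}
$$

Fix $t$ and inward vectors $\xi,\eta$. Write $z_L=z(U_{L_t})$, $z_R=z(U_{R_t})$ and $\lambda=v(L_t)/v(V)$. Expanding and using $\lambda z_L+(1-\lambda)z_R=0$, we get

$$
\langle z(\xi),z(\eta)\rangle-\langle z_L,z_R\rangle
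=\lambda\langle z(\xi)-z_L,\,z(\eta)-z_L\rangle+(1-\lambda)\langle z(\xi)-z_R,\,z(\eta)-z_R\rangle. \tag{15}
$$

For $i<t$, put $g_i=z(U_{(i,t]})$. We claim that

$$
\langle g_i-z_i,\;z_y-z_L\rangle>0\qquad(i<t<y). \tag{16}
$$

First, $g\mapsto\langle g-z_i,z_y-g\rangle$ is concave. By (5), it is nonnegative at every $z_j$ with $j\in(i,t]$. Therefore $\langle g_i-z_i,z_y-g_i\rangle\ge0$.

Second, for $l\le i<j\le t$, condition (5) gives

$$
\langle z_j-z_i,z_y-z_l\rangle
=\langle z_j-z_i,z_y-z_j\rangle+\|z_j-z_i\|^2+\langle z_j-z_i,z_i-z_l\rangle>0 .
$$

Averaging over $j$ yields $\langle g_i-z_i,z_y-z_l\rangle>0$. The point $z_L$ is a convex combination of $g_i$ and $z_1,\dots,z_i$ with positive coefficients, so (16) follows.

By (9), $z(\xi)-z_L=\sum_{i<t}c_i(g_i-z_i)$ with $c_i\ge0$. Thus (16) shows that the first term on the right of (15) is nonnegative, and positive unless $\xi=U_{L_t}$. Reversing the order shows that the second term is nonnegative, and positive unless $\eta=U_{R_t}$.

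Now apply Lemma 1 to the Gram matrix of the $z_i$. By (14), any bipartition that is not a threshold costs strictly more than some threshold.

For general $M$ we use the standard reduction to pairs of clusters (Hwang & Rothblum, 2012). Any two clusters of an optimal partition form an optimal bipartition of their union, which is a non-acute chain. One of them therefore lies entirely before the other. As this holds for every pair, all clusters are intervals.

**(ii) implies (iii).** This is a special case.

**(iii) implies (i).** Write $D_{ij}=\|z_i-z_j\|^2$, and suppose that $D_{il}<D_{ij}+D_{jl}$ for some $i<j<l$. Take $v_i=1/D_{ij}$, $v_l=1/D_{jl}$ and $v_j=N$. A cluster $\{i,l\}$ costs

$$
\frac{v_iv_l}{v_i+v_l}D_{il}=\frac{D_{il}}{D_{ij}+D_{jl}}<1 .
$$

The costs of $\{i,j\}$ and $\{j,l\}$ both tend to $1$ as $N\to\infty$. For large $N$ neither threshold is optimal, contradicting (iii). □

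## D. Proof of Proposition 9

Rescaling all masses does not change Ncut. In both examples, three *heavy* points have mass $1$ and two *light* points have mass $\varepsilon$. We use the equivalent objective WKKM and let $\varepsilon\to0$. Degrees and features are continuous in $\varepsilon$, and below they are evaluated at $\varepsilon=0$.

The heavy points have distinct features, so the cost of a cluster containing two of them is bounded away from zero. A cluster consisting of one heavy point $e$ and a set $S$ of light points costs

$$
\varepsilon\sum_{i\in S}d(x_i)\{h_{ii}-s(i,e)\}+o(\varepsilon),\qquad s(i,e)=2h_{ie}-h_{ee}. \tag{17}
$$

**(i)** Let the kernel matrix be $GG^{\mathsf T}$, where

$$
G=\begin{pmatrix}21&0&0\\1&2&0\\1&2&1\\0&2&1\\0&0&15\end{pmatrix}.
$$

All $2\times2$ minors of $G$ are nonnegative, so the kernel is TP2 by the Cauchy–Binet formula. Let points $2$ and $3$ be light. The degrees are $441,25,41,20,240$, and $z_i$ is row $i$ of $G$ divided by its degree. The values of $s(i,e)$ are:

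| | $e=1$ | $e=4$ | $e=5$ |
|---|---|---|---|
| $i=2$ | $17/11025$ | $7/2000$ | $-1/256$ |
| $i=3$ | $1/18081$ | $1/82-1/80$ | $1/328-1/256$ |

For small $\varepsilon$, each of the three clusters contains exactly one heavy point. By (17), point $2$ joins point $4$, and point $3$ joins point $1$. The unique optimum is $\{1,3\},\{2,4\},\{5\}$.

**(ii)** Let $k(x,y)=q^{(x-y)^2}$ with $q=1/4$. Place heavy points at $0,\pm2$ and light points at $\pm1$, and index the points by their positions. A partition into four clusters merges exactly one pair. The degrees are

$$
d(\pm1)=2q+q^9,\qquad d(0)=1+2q^4,\qquad d(\pm2)=1+q^4+q^{16}.
$$

For every heavy point $e$ we have $k(\pm1,e)\le q$, and hence

$$
s(\pm1,e)\le\frac1{d(e)}-\frac1{d(e)^2}\le2q^4=\frac1{128}.
$$

Merging the two light points costs $\varepsilon\,d(1)\{h(1,1)-h(1,-1)\}+o(\varepsilon)$, where

$$
h(1,-1)=\frac{q^2}{(2+q^8)^2}>\frac1{80}.
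$$

Comparison with (17) shows that, for small $\varepsilon$, the unique optimum is $\{-2\},\{-1,1\},\{0\},\{2\}$. □
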